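# Bounded completeness for higher-order symbolic execution against pure clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order symbolic execution is relatively complete: if a pure client can get a module blamed, the search eventually builds such a client. This theorem gives no point at which an unsuccessful search may stop, even if only short executions of the module matter, because a client can compute for arbitrarily long between two steps of the module.

We prove a bounded form of completeness for the untyped contract calculus of Nguyễn, Tobin-Hochstadt and Van Horn, where clients are pure and functions cannot be compared for identity. Only the work of the known code is counted. If any client causes blame at cost at most $k$, then so does one whose size and number of steps are bounded by a tower of exponentials of height $O(k^3)$, counting integer literals as size one. Hence, when the arithmetic primitives are quantifier-free definable, one first-order query decides whether any client causes blame within cost $k$. Over linear arithmetic this problem is TOWER-complete, so no elementary bound is possible. The upper bounds also allow the known code to have private mutable variables.

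## 1 Bounded checking for higher-order contracts

Contracts let a module state its assumptions and promises, and they assign blame when one is broken (Findler and Felleisen 2002). To check a module ahead of time, one must account for every client, including the functions that the client supplies. Nguyễn, Tobin-Hochstadt and Van Horn (2015), whom we cite as NTV, do this by symbolic execution with a first-order solver. Their Theorems 1 and 2 say that every reported counterexample is real, and that one is found whenever one exists, given a complete solver. You et al. (2021) prove corresponding results for concolic testing.

These are semi-decision procedures. First-order symbolic execution offers more: after exploring all paths of length $k$, it has either found a bug or shown that no input causes one within $k$ steps. A higher-order search must also unfold the client, and the existing theorems do not say how far.

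We supply the missing bound. The *cost* of a run counts only the work done by known code. Clients are pure programs of any size and running time, in a language with unbounded integers and no equality on functions.

- A counterexample of cost at most $k$ can be replaced by one whose size and running time are bounded by a function of $k$ alone (Theorem 1).
- For quantifier-free definable arithmetic, the existence of such a counterexample is equivalent to the satisfiability of a computable formula (Theorem 2). Trying $k=1,2,\dots$ gives a sound and relatively complete search, in which every unsuccessful round now certifies something about all clients.
- For linear arithmetic, the bounded problem is TOWER-complete (Theorem 3).

The difficulty is that known code can hand a client's function back to the client, which can then use it at no cost. Three ideas deal with this.

**Opening a function instead of calling it:** A client can make its functions reveal their environments when given a password, and then simulate them. It can use the password only when it is sure that the function is its own.

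**Counting the remaining calls:** We attach logical clocks to the calls that cannot be simulated. In a counterexample with the fewest such calls, no clock exceeds $k$. A potential argument then bounds the number of calls.

**Dictating a computation by tests:** Conversely, known code can force a client to behave like a given λ-term, and then make it evaluate that term for free. This gives the lower bound.

## 2 Worked examples

In these examples `g` and `h` are unknown functions, `fail` blames the module under test, and `abort` stops without blaming it.

### *2.1 A search that does not stop*

```
(let ([a (g h)] [b (g h)])
  (if (and (int? a) (int? b) (not (= a b))) fail 0))
```

No pure client reaches `fail`. NTV's rule *Apply-Unknown* lets `g` apply `h` and continue as a fresh unknown function, which has the same option, so their search tree is infinite. Their abstraction for verification stops, but it makes `a` and `b` unrelated and reports a false alarm. Every run of this program has cost below a fixed constant, so Theorem 2 settles it with one query.

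### *2.2 Unobserved calls are constrained*

```
(define (t x) (if (zero? x) 1 abort))
(if (and (= (g t) 1) (= (h 0) 1) (= (g h) 0)) fail 0)
```

Known code sees nothing of what happens inside `(g h)`, and a client with a mutable counter reaches `fail`. A pure client does not. Since `(g t)` returns, `g` applies its argument only to 0 in that call. As `h` agrees with `t` at 0, the call `(g h)` also returns 1.

### *2.3 Recognizing one's own functions*

Now replace the second condition by `(= (h 0) 2)`. The function `g` can apply its argument to 0, and on seeing 2 it knows that the argument is not `t`. It may then safely send that argument a password. Our construction uses a password wherever it can, and bounds what is left.

## 3 A language with contracts and costs

### *3.1 Syntax and cost*

We use the concrete part of NTV's calculus $\lambda_C$, with addresses $L$ standing for unknown values.

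$$
\begin{array}{rcl}
E &::=& x \mid n \mid \lambda x.E \mid E\,E \mid O\,\vec E \mid \mathsf{if}\,E\,E\,E \mid E\to\lambda x.E\\
&\mid& H \mid \mathsf{mon}(E,E) \mid \mathsf{blame}^H \mid L\\
V &::=& n \mid \lambda x.E \mid V\to\lambda x.E
\end{array}
$$

Values have three *sorts*: integers, functions, and dependent function contracts, which we call *arrows*. Evaluation is call-by-value, from left to right, and only 0 is false. The predicates `int?`, `proc?`, `dep?` and `zero?` are total. The other primitives are finitely many partial functions on integers, including $=$. Misusing a primitive or applying a non-function raises blame. A module reference $H$ steps to the module's value, under a monitor if the reference is external. With blame labels omitted, monitors reduce as follows.

$$
\begin{array}{ll}
\mathsf{mon}(V_c,V)\longmapsto \mathsf{if}\,(V_c\,V)\,V\,\mathsf{blame} & V_c\text{ not an arrow}\\
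\mathsf{mon}(V_1\to V_2,V)\longmapsto \lambda x.\mathsf{mon}(V_2\,x,\;V\,\mathsf{mon}(V_1,x)) & V\text{ a function}\\
\mathsf{mon}(V_1\to V_2,V)\longmapsto \mathsf{blame} & V\text{ not a function}
\end{array}
$$

NTV inline the body of $V_2$ and short-circuit some flat checks. Neither difference affects who is blamed. A run ends when blame is in evaluation position.

A program $P$ consists of module definitions and a main expression. We also allow $P$ to read and assign finitely many private global variables. The store is left implicit, and every translation below acts pointwise on it and on the module definitions.

A *client* $\sigma$ maps the addresses of $P$ to closed values built from the first line of the grammar. As in NTV, known modules reach the client as arguments. In $P[\sigma]$, constructs that come from $\sigma$ are *client* constructs, and their errors blame a label not in $P$. All other constructs, including those created by monitors and references, are *known*.

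*Definition 1* (*Cost*)

A step costs one for each known construct that it consumes. A β-step consumes an application and an abstraction, and any other step consumes the outermost construct of its redex. For a label $H$ of $P$, a *$k$-counterexample* is a client $\sigma$ such that $P[\sigma]$ blames $H$ at total cost at most $k$.

The cost lies between the number of steps that involve known code and twice that number. The *size* of a term is its number of syntax nodes, each integer literal counting one. We put $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$.

### *3.2 An instrumented semantics*

A *marked client* is a client in which some applications are marked. Copies of an application inherit its mark. A run *respects the marks* if every client application that is contracted with a known abstraction is marked.

A *local term* is a client term whose free variables are *registers*. Each register has sort function or arrow, and counts as a value of that sort. Local terms reduce by the usual rules, and this reduction commutes with substituting values of the right sorts for registers. Apart from client errors, a local term is a value, or reduces, or has the form $\mathcal E[x\,v]$ with $x$ a function register.

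We add three forms to the language. In each, $a\in\mathbb N$ is a *clock*, and $\eta$ is a list binding registers to values.

- A *capsule* $\langle v,a,\eta\rangle$, with $v$ a local abstraction or a function register, is a function value. It may be the range of an arrow.
- An *active frame* $[\![e,a,\eta]\!]$ evaluates the local term $e$.
- A *waiting frame* $[\![\mathcal E,a,\eta]\!](E)$ evaluates $E$ on behalf of the local evaluation context $\mathcal E$.

Values leave a frame through $\mathrm{out}(v,a,\eta)$. It maps an integer to itself, an arrow register $x$ to $\eta(x)$, and a function $v$ to $\langle v,a,\eta\rangle$. On $v_1\to v_2$ it acts componentwise.

Values enter a frame through $\mathrm{in}(\mathcal E,a,\eta,V)$. This is $[\![\mathcal E[V],a,\eta]\!]$ if $V$ is an integer. Otherwise it is $[\![\mathcal E[x],a,\eta[x\mapsto V]]\!]$ for a new register $x$.

$$
\begin{array}{ll}
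\textit{Enter} & \langle v,\rho,\theta\rangle\;V\longmapsto \mathrm{in}(v\,[\,],\rho,\theta,V)\\[2pt]
\textit{Local} & [\![e,a,\eta]\!]\longmapsto[\![e',a,\eta]\!]\quad\text{if }e\longmapsto e'\\[2pt]
\textit{Return} & [\![v,a,\eta]\!]\longmapsto \mathrm{out}(v,a,\eta)\\[2pt]
\textit{Call} & [\![\mathcal E[x\,v],a,\eta]\!]\longmapsto[\![\mathcal E,a+1,\eta]\!]\big(\eta(x)\;\mathrm{out}(v,a+1,\eta)\big)\\
&\qquad\text{if }x\,v\text{ is marked}\\[2pt]
\textit{Resume} & [\![\mathcal E,a,\eta]\!](V)\longmapsto \mathrm{in}(\mathcal E,a,\eta,V)\\[2pt]
\textit{Open} & [\![e,a,\eta]\!]\longmapsto[\![e[v'/x],\max(a,\rho),(\eta-x)\,\theta]\!]\\
&\qquad\text{if }e=\mathcal E[x\,v],\ x\,v\text{ is unmarked, and }\eta(x)=\langle v',\rho,\theta\rangle
\end{array}
$$

In *Call* and *Open*, $x$ is a function register. *Open* renames the registers of the capsule apart. The applications built by *Enter* and *Call* are marked client applications. *Enter* costs one if the application on its left-hand side is known, and the new rules are otherwise free. Outside local terms the *ordinary* rules apply as before.

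The *instrumented run* of $\sigma$ starts from $P$ with each $L$ replaced by $\mathrm{out}(\sigma(L),0,\emptyset)$.

*Lemma 1* (*Instrumentation*)

If $P[\sigma]$ blames $H$ by a run that respects the marks, then the instrumented run blames $H$ at the same cost. Distinct *Call* steps at applications written in $\sigma$ correspond to distinct β-steps of $P[\sigma]$ at marked applications.

All proofs are in Appendix A.

The *number* of a *Call* is the new clock $a+1$. A *Call* is *public* if $\eta(x)$ is a known abstraction. Otherwise $\eta(x)$ is a capsule and *Enter* follows at once; this pair of steps is a *push*. The *Return* of a pushed frame is followed at once by *Resume*; this pair is a *pop*. The *stack* consists of the active frame, the frame that pushed it (if any), the frame that pushed that one, and so on.

### *3.3 Rebuilding a client from a run*

Let $R$ be an instrumented run that blames $H$. We build a client $\sigma_R$ that replays $R$ from finite tables and skips its *Local* steps.

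The *control state* of a frame or capsule is everything in it except the contents of its registers, which we name $\vec x$ by position. Give each control state $c$ in $R$ its own integer $\#c$. Choose an integer $\star$ that is never the argument of an *Enter* in $R$. Write $y\equiv n$ for $\mathsf{if}\,(\mathtt{int?}\,y)\,(=y\,n)\,0$, and $\mathsf{case}$ for a chain of such tests with default 0.

Let $Q$ be the set of control states of the active frames that *Enter*, *Resume* and *Open* produce in $R$. For $q\in Q$ put

$$\mathrm{go}_q(\vec x)=\mathit{self}\;\mathit{self}\;\#q\;\vec x .$$

For $w=(\mathcal E,a,\vec x)$, the control state produced by $\mathrm{in}$ depends only on $w$ and on an *observation*: the incoming integer, or the sort of an incoming non-integer. The term $\mathrm{recv}_w(y)$ tests $y$ against the observations that $w$ receives in $R$. It continues with the matching $\mathrm{go}_q(\vec x)$ or $\mathrm{go}_q(\vec x,y)$, and has default 0.

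The *literal* $\mathrm{lit}(v,a)$ is $v$ itself if $v$ is an integer or an arrow register, and is taken componentwise on arrows. For a function $v$, with $c=(v,a,\vec x)$, it is

$$\lambda y.\ \mathsf{if}\ (y\equiv\star)\ (\lambda g.\,g\;\#c\;\vec x)\ \ \mathrm{recv}_{(v\,[\,],a,\vec x)}(y).$$

A state $q\in Q$, with clock $a$, determines the next step of its frame other than *Local*. That step determines $\mathrm{body}_q$:

$$
\begin{array}{ll}
\textit{Return}\text{ of }v: & \mathrm{lit}(v,a)\\
\textit{Call}\text{ at }\mathcal E[x\,v]: & (\lambda y.\,\mathrm{recv}_{(\mathcal E,a+1,\vec x)}(y))\;\big(\underline{x\;\mathrm{lit}(v,a+1)}\big)\\
\textit{Open}\text{ of }x: & (x\;\star)\;\big(\lambda z.\,\mathsf{case}\;z\;\{\#c\mapsto\lambda\vec y.\,\mathrm{go}_{q\cdot c}(\vec x-x,\vec y)\}\big)
\end{array}
$$

In the last line, $c$ ranges over the control states opened from $q$ in $R$, $\vec y$ are the registers of $c$, and $q\cdot c$ is the resulting state. Only the underlined application is marked, and we give it the number $a+1$. Finally,

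$$
G=\lambda\mathit{self}.\lambda z.\,\mathsf{case}\;z\;\{\#q\mapsto\lambda\vec x.\,\mathrm{body}_q\}_{q\in Q},
\qquad
\sigma_R(L)=\mathrm{lit}(\sigma(L),0)[G/\mathit{self}].
$$

*Lemma 2* (*Replay*)

Let $R$ have cost at most $k$. Let $S\ge2$ bound both its number of steps other than *Local* and the length of its register lists.

1. $P[\sigma_R]$ blames $H$ at the same cost as $R$, within $O(S^2)$ steps.
2. This run respects the marks. Its β-steps at marked applications correspond one-to-one to the *Call* steps of $R$ and have the same numbers. Such a β-step consumes a known abstraction exactly when the *Call* is public.
3. Some client whose values have size $(S+k)^{O(1)}$ also satisfies (1).

### *3.4 Bounding the client's computation*

*Lemma 3* (*Small clocks*)

If there is a $k$-counterexample, then some marked client has an instrumented run that blames $H$ at cost at most $k$ and in which every clock is at most $k$.

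The *mass* of a capsule or frame is one plus the total mass of the contents of its registers. Every other value has mass one.

*Lemma 4* (*Few private calls*)

Suppose that all clocks are at most $k$, where $1\le k\le m$. Consider a stretch of a run made only of pushes, pops, and *Local* and *Open* steps. If its initial stack has at most $m$ frames, each of mass at most $m$, then it contains at most $\exp_{O(k^2)}(m)$ pushes and pops.

### *3.5 Bounded completeness of counterexamples*

*Theorem 1* (*Small counterexamples*)

There is an absolute constant $C$ such that the following holds with $B(k)=\exp_{Ck^3}(1)$, for all $P$, $H$ and $k\ge1$. If there is a $k$-counterexample, then there is one in which every value $\sigma(L)$ has size at most $B(k)$ and whose whole run has at most $B(k)$ steps.

*Theorem 2* (*Bounded completeness*)

Assume that the graph and the domain of each arithmetic primitive are given by quantifier-free formulas over the integers. From $P$, $H$ and $k\ge1$ one can compute a quantifier-free formula that is satisfiable if and only if there is a $k$-counterexample. The time taken is elementary in $B(k)$ and the length of $P$. From any model of the formula one can compute a $k$-counterexample.

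The tower arises only from client functions that come back. Suppose that no capsule is ever placed in a register, as when every function passed to the client is wrapped by a function contract. The count in the proof of Theorem 1 then gives $S=O(k)$, and Lemma 2 gives a counterexample whose values have size polynomial in $k$.

## 4 The complexity of bounded refutation

TOWER is the class of problems decidable in time $\exp_{p(n)}(1)$ for some elementary function $p$. Hardness is under elementary many-one reductions, and a TOWER-hard problem is not elementary (Schmitz 2016).

*Theorem 3* (*Complexity*)

With arithmetic primitives `add1`, $+$ and $=$, deciding from $P$, $H$ and $k$ whether there is a $k$-counterexample is TOWER-complete, for $k$ in unary or in binary. It remains hard for programs without state or contracts whose only primitives are `int?` and equality with constants. Consequently, no elementary function can replace $B$ in Theorem 1.

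We use the following result (Statman 1979; in this form, L. T. D. Nguyễn 2024, Theorem 3.1). Given a closed simply typed λ-term $t:o\to o\to o$, it is TOWER-hard to decide whether $t$ is β-equal to $\mathsf{true}=\lambda xy.x$.

### *4.1 Terms as trees*

In $t\;\mathit{yes}\;\mathit{no}$, replace every redex $(\lambda x.t_1)\,t_2$ by $I\,(\lambda x.t_1)\,t_2$ with a fresh variable $I$. The result is β-normal. Let $t'$ be its η-long form, and let

$$s=\lambda c\;\mathit{yes}\;\mathit{no}.\ c\,(\lambda I_1\dots I_p.\,t').$$

Let $A_1$ be the list $(s)$. Let $A_2$ be the list of η-long identity functions of the types of $I_1,\dots,I_p$.

We regard these terms as trees. A node $u=\lambda\vec x.\,y\,u_1\cdots u_q$ has the list of children $\mathrm{ch}(u)=(u_1,\dots,u_q)$. Its head $y$ is the $\iota(u)$-th variable bound at a node $\mathrm{bd}(u)$, which is $u$ or an ancestor of $u$. Exactly one node, $u_{\mathit{yes}}$, has head $\mathit{yes}$, and likewise for $u_{\mathit{no}}$. We identify nodes with distinct integers, called *tags*. For a list $A$ and a tag $\tau$, write $A[\tau]$ for the $\iota(\tau)$-th member of $A$, if there is one.

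The machine of Krivine (2007), passing all arguments at once, evaluates these trees. An environment $\gamma$ maps nodes to *closures* $(A,\gamma')$. A state $(u,\gamma)$ halts if $\mathrm{bd}(u)=s$. Otherwise, with $\gamma(\mathrm{bd}(u))=(A,\gamma')$ and $u'=A[u]$, it steps to

$$\big(u',\ \gamma'[u'\mapsto(\mathrm{ch}(u),\gamma)]\big).$$

Start it at $(r,[r\mapsto(A_2,\emptyset)])$, where $r$ is the child of $s$. It performs head reduction of $t'$ with the identities substituted, which is βη-equal to $t\;\mathit{yes}\;\mathit{no}$. It therefore halts at $u_{\mathit{yes}}$ if $t=_\beta\mathsf{true}$, and at $u_{\mathit{no}}$ otherwise.

### *4.2 Tests*

Our program has two addresses, and it tests that $L_i$ behaves like $A_i$. All its errors, including $\mathsf{abort}$, carry a label other than $H$, except for one explicit $\mathsf{blame}^H$.

A *route* for $i\in\{1,2\}$ is a sequence of tags $\tau_0\dots\tau_m$, with $m\ge0$, such that the nodes $u_1=A_i[\tau_0]$ and $u_{j+1}=\mathrm{ch}(u_j)[\tau_j]$ exist up to $u_m$. The last tag is arbitrary. Given a closed continuation $\mathit{next}$, the *test* for this route is $Z_0\,L_i$, where

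$$
\begin{array}{ll}
Z_j=\lambda g.\,(\lambda f.K_j)\,(g\;\tau_j) & 0\le j\le m\\
K_j=(f\;X_{j+1});\ \mathsf{abort} & 0\le j<m\\
K_m=\mathit{next}\\
X_l=\lambda z.\,\mathsf{case}\;z\;\{\tau\mapsto Y_{l,\tau}\} & 1\le l\le m.
\end{array}
$$

This $\mathsf{case}$ lists all tags in a fixed order and has default $\mathsf{abort}$. The branch $Y_{l,u_j}$ is $Z_j$ when $\mathrm{bd}(u_j)=u_l$. Every other branch is $\mathsf{abort}$.

The *finale* is the test for $i=1$ and the route $s\,s$, with two changes: $K_1$ is $(f\,L_2);\mathsf{abort}$, and $Y_{1,u_{\mathit{yes}}}$ is $\mathsf{blame}^H$. The program $P_t$ chains the tests for all routes through their continuations, and ends with the finale.

The *required* constructs of a test are the following, in order, for $j=0,\dots,m$:

- if $j=0$, the application $Z_0\,L_i$;
- if $j\ge1$, the application $f\,X_j$, then the abstraction $X_l$ with $u_l=\mathrm{bd}(u_j)$, consumed with argument $u_j$, and then the constructs consumed by its case analysis;
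- in either case, the abstraction $Z_j$, the application $g\,\tau_j$, and the application and abstraction that bind $f$.

The finale also requires the application $f\,L_2$, and then $X_1$ with its case analysis on $u_{\mathit{yes}}$. Let $k_t$ be the total length of all these lists.

*Lemma 5* (*Required work*)

A run of $P_t[\sigma]$ that blames $H$ consumes all the required constructs, in order.

The budget $k_t$ thus leaves no room for anything else. To describe the consequence, take function registers $x_u$ and $z_u$ for each node $u$. A local abstraction $v$ is *faithful* to a list $A$ if, whenever $u=A[\tau]$ exists, there are local reductions

$$
v\;\tau\longmapsto^* f,\qquad
f\;x_u\longmapsto^*\mathcal E[x_{\mathrm{bd}(u)}\;u],\qquad
\mathcal E[z_u]\longmapsto^*\mathcal E'[z_u\;v'],
$$

where $f$ is an abstraction and $v'$ is faithful to $\mathrm{ch}(u)$. Here $v$ is closed if $A$ is $A_1$ or $A_2$. If $A=\mathrm{ch}(w)$, it may mention the registers of $w$ and of the ancestors of $w$. A client is faithful if $\sigma(L_i)$ is faithful to $A_i$ for both $i$.

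*Lemma 6* (*Forced behavior*)

Every $k_t$-counterexample for $P_t$ is faithful. With a faithful client, the finale reaches $f\,L_2$. After that step it takes only free steps until it applies $X_1$ to the node at which the machine halts.

### *4.3 Limitations*

The procedure of Theorem 2 establishes decidability and is not meant to be run as it stands. Its proof uses an unbounded supply of integers and the absence of equality on functions. The lower bound concerns the exact question posed by Definition 1. We do not know whether an elementary procedure exists if it must find a counterexample whenever there is one of cost at most $k$, but may return a more expensive one.

## 5 Related work

**Complete search for counterexamples:** The closest results are those of NTV, of You et al. (2021), and of Voirol et al. (2015) for typed programs. Each guarantees that an existing counterexample is eventually found, subject to assumptions on the solver. Replacing a client by tables of its observations is the idea behind the canonical functions of NTV and You et al. Our tables are also a form of defunctionalization (Reynolds 1972). To our knowledge, neither a bound in terms of the known code's work alone nor the resulting decision procedure has been given for pure clients.

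**Stateful clients:** Nguyễn et al. (2018) verify stateful modules by a sound over-approximation. Lin and Tzevelekos (2020) give a sound and bounded-complete symbolic execution of typed libraries against clients that may use state. Such a client can replay a trace by counting. Section 2.2 shows that a failing trace of this kind need not have a pure realization.

**Game semantics:** Pure programs correspond to innocent strategies (Hyland and Ong 2000). Koutavas et al. (2023) build innocence into a transition system for call-by-value PCF and use it for bounded equivalence checking. There, calls to a function that has been handed back are moves of the interaction, whereas here they are free and unlimited. Without any bound, observational equivalence and reachability against pure contexts are undecidable even for finitary PCF (Loader 2001; Ong and Tzevelekos 2009).

**Lengths of interactions:** Interactions between bounded strategies are finite (Coquand 1995), and Clairambault (2015) bounds them by towers, as Beckmann (2001) does for typed reductions. Lemma 4 follows this line in eliminating one degree at a time. The new difficulty is *Open*, which lets a callee reach into its caller's environment. The clocks that control it are an instance of the logical clocks of Lamport (1978).

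## 6 Conclusions and perspective

For $\lambda_C$ with pure clients and quantifier-free definable arithmetic, bounding the work of the known code reduces refutation to one first-order query. This gives higher-order symbolic execution the bounded guarantee that is familiar from the first-order case. Over linear arithmetic the exact problem is TOWER-complete, and the expense comes from client functions that return to the client unmonitored.

## A Proofs

We derive the theorems from the lemmas first, and then prove the lemmas in order.

*Proof of Theorem 1*

Take the run $R$ given by Lemma 3. Call a step *counted* if it is neither *Local* nor *Open*.

Initially every capsule has mass one. A capsule made by $\mathrm{out}$ has the mass of the frame that makes it. *Enter* and *Resume* add at most one register, so they at most double the largest mass. *Open* lowers the mass of its frame by exactly one, and ordinary steps only copy or discard capsules. Hence, after $N$ counted steps, there are at most $N$ frames, and all frames and capsules have mass at most $2^N$.

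A counted step that is not part of a push or pop is of one of four kinds:

- a step of positive cost;
- a public *Call*;
- the *Resume* that answers a public *Call*;
- the *Return* of a frame entered from a known application.

There are at most $k$ of each, since a public *Call* is followed by a β-step of cost one. These steps cut $R$ into at most $4k+1$ stretches of the form treated in Lemma 4. A stretch that begins after $N$ counted steps contains at most $\exp_{O(k^2)}(2^N+k)$ counted steps. Iterating $4k+1$ times bounds the total number $N$ of counted steps by $\exp_{O(k^3)}(1)$.

Between two counted steps there are at most $2^N$ *Open* steps, because each lowers the mass of the active frame. Register lists have length at most $2^N$. Lemma 2(3), with $S=(N+1)(2^N+1)$, now gives the result. □

*Proof of Theorem 2*

A *template* is a client whose values have size at most $B(k)$ and whose integer literals have been replaced by distinct symbols. Up to renaming there are finitely many templates.

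Execute $P$ with each template for $B(k)$ steps by first-order symbolic execution (King 1976). Every value has a definite sort and every function has known syntax. So the execution branches only on whether an integer is zero and on whether a primitive is defined. Each arithmetic result is named by a fresh symbol, constrained by the graph of its primitive. Take the disjunction of the conditions of all paths that blame $H$ at cost at most $k$.

A model satisfies some disjunct. It instantiates that disjunct's template to a client that follows the path, and this client is a $k$-counterexample. Conversely, if a $k$-counterexample exists, the one given by Theorem 1 is an instance of a template and follows one of these paths. The number and size of the templates and paths are elementary in $B(k)$ and the length of $P$. □

*Proof of Theorem 3*

Membership follows from Theorem 2, since quantifier-free linear integer arithmetic is decidable in exponential time.

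Both $P_t$ and $k_t$ are computable from $t$ in elementary time. Suppose that there is a $k_t$-counterexample. By Lemma 6, its finale applies $X_1$ to the node at which the machine halts. The branch for $u_{\mathit{no}}$ aborts, so this node is $u_{\mathit{yes}}$, and $t=_\beta\mathsf{true}$.

Conversely, suppose that $t=_\beta\mathsf{true}$. Take $\sigma(L_i)=\widehat{A_i}$, where

$$
\widehat A=\lambda z.\,\mathsf{case}\;z\;\{\tau\mapsto\lambda x_u.\,(x_{\mathrm{bd}(u)}\;u)\;\widehat{\mathrm{ch}(u)}\ \mid\ u=A[\tau]\}
$$

with default 0. This client is faithful. By direct reduction, it consumes exactly the required constructs in each test, and in the finale up to $f\,L_2$. By Lemma 6 it then applies $X_1$ to $u_{\mathit{yes}}$ with no cost in between. So it blames $H$ at cost $k_t$.

If Theorem 1 held with an elementary $B$, the procedure of Theorem 2 would decide this TOWER-hard problem in elementary time. □

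*Proof of Lemma 1*

*Erase* a capsule or an active frame by substituting the erased contents of its registers into its term. Erase a waiting frame in the same way, and fill the hole with the erasure of its subexpression. Erasure preserves values, sorts and evaluation contexts, and it maps the initial state to $P[\sigma]$.

An ordinary or *Local* step erases to a step of the same cost. *Return*, *Call*, *Resume* and *Open* leave the erasure unchanged. So does *Enter*, except that the application about to be contracted becomes a marked client application. If that application was known, *Enter* pays for it.

These last five rules cannot fire forever. A sequence of *Return* and *Resume* steps is finite, since each removes a frame or activates a waiting one. After *Call*, *Enter* or *Open*, the redex applies a function to a value, so only these three rules can fire before the next β-step. A *Call* is followed by *Enter* or by that β-step. Each *Enter* or *Open* passes from a capsule to an abstraction or to the contents of one of that capsule's registers, and capsules are nested finitely.

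The only way to be stuck is to reach an unmarked application of a register that holds a known abstraction. This is excluded because the run respects the marks. By determinism, the instrumented run follows the run of $P[\sigma]$ to its end.

Finally, a *Call* at an application written in $\sigma$ is the first *Call* on the way to the β-step that contracts this marked application. Any further *Call* before that β-step is at an application built by *Enter*. □

*Proof of Lemma 2*

Translate the states of $R$ into plain expressions as follows, substituting $G$ for $\mathit{self}$ and translated contents for registers.

- A capsule becomes its literal.
- A waiting frame with control state $w$ becomes $\lambda y.\mathrm{recv}_w(y)$, applied to the translation of its subexpression.
- An active frame becomes $\mathrm{go}_q(\vec x)$, where $q$ was its control state just after its latest *Enter*, *Resume* or *Open*.

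The translation preserves values, sorts and evaluation contexts. It takes $\mathrm{out}(v,a,\eta)$ to the corresponding instance of $\mathrm{lit}(v,a)$, so it takes the initial state to $P[\sigma_R]$. Also, $\mathrm{go}_q$ reduces to $\mathrm{body}_q$ in $O(S)$ free steps. We check each kind of step of $R$.

- An ordinary step translates to the same step, and a *Local* step translates to no step.
- For *Return* and *Call*, $\mathrm{body}_q$ is the translation of the result.
- For *Enter*, a function literal is applied, at the same cost, to an argument other than $\star$. Then $\mathrm{recv}$ selects the state of the new frame.
- For *Resume*, one free β-step leads to $\mathrm{recv}$, which does the same.
- For *Open*, $x$ holds a function literal. Applied to $\star$, it yields a function that supplies $\#c$ and the registers of the capsule. This leads to $\mathrm{go}_{q\cdot c}$.

Each case takes $O(S)$ steps. Marked applications arise only as translations of the applications built by *Call*. Every other client application that is contracted has a client abstraction as its operator. This proves (1) and (2).

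For (3), note that $|Q|\le S$ and that every table has at most $S$ entries. Only the nesting of arrows in literals is not yet bounded. In every literal with more than $k+1$ nested arrows, replace the domain of the $(k+1)$-st arrow by 0.

A replaced subterm is a value once its registers are substituted, so it never contains the redex. The only rule that looks inside an arrow is the second monitor rule, which removes one layer and costs one. Hence, after cost $j\le k$, every copy of a replaced subterm still lies beneath at least $k+1-j\ge1$ arrows. The pruned client therefore takes the same steps. Each of its literals has at most $k+2$ function components, so its values have size polynomial in $S+k$. □

*Proof of Lemma 3*

Consider the marked $k$-counterexamples whose runs respect the marks. One exists, since we may mark every application. Choose one whose instrumented run $R$ has the fewest *Call* steps.

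We claim that the number of each *Call* in $R$ is also the number of a public *Call*. Suppose that the number $n$ is an exception. Let $\sigma'$ be $\sigma_R$ with the marks numbered $n$ removed. By Lemma 2, $\sigma'$ is a $k$-counterexample and its run respects the marks. That run has fewer β-steps at marked applications than $R$ has *Call* steps. Let $R'$ be the instrumented run of $\sigma'$.

We show by induction along $R'$ that the term of every capsule is an abstraction. While this holds, the application built by *Enter* is contracted by a *Local* step, so every *Call* is at a marked application written in $\sigma'$. The function $\mathrm{out}$ is applied to three kinds of value.

- Initial values are instances of literals.
- Operands of marked applications are instances of literals.
- Results of frames are instances of literals too. Indeed, an *Enter* of $R'$ is at a known or marked application. By the proof of Lemma 2, it applies a function literal to an argument other than $\star$. The frame then passes through $\mathrm{recv}$, $\mathrm{go}$ and the bodies by unmarked tail calls, and it can finish only in the body for a *Return*.

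An instance of a literal is an integer, an abstraction, an arrow register, or an arrow whose components are such instances. This remains true when a local arrow is substituted for an arrow variable, because $\sigma'$ builds arrows only in literals. So $\mathrm{out}$ never meets a function register, which completes the induction.

Thus every *Call* of $R'$ is at an application written in $\sigma'$. By Lemma 1, $R'$ has fewer *Call* steps than $R$. This contradicts the choice of $R$ and proves the claim.

Only *Call* creates a new clock value, and it adds one to an existing value. So if $n$ is the largest clock in $R$, each of $1,\dots,n$ is the number of a *Call*, and hence of a public *Call*. Each public *Call* is followed by its own β-step of cost one. Therefore $n\le k$. □

*Proof of Lemma 4*

Only clocks and registers matter here. We ignore *Local* steps and registers that do not hold capsules, and we treat a capsule as a frame.

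**Degrees.** A register that holds a capsule with clock $\rho$, in a frame with clock $a$, has *degree*

$$d(a,\rho)=(k+1)\big(k-\max(a,\rho)\big)+(k-a).$$

This lies between 0 and $D=k^2+2k$, and it is non-increasing in both arguments. We use three facts.

(a) The degrees of the existing registers of a frame never rise, because its clock never falls.

(b) When a register of degree $d(a,\rho)$ is opened, each new register has degree $d(\max(a,\rho),\rho')$ for some $\rho'$. This is at most $d(a,\rho)$. It is also at most $d(\rho,\rho')$, the degree that the register had inside the capsule.

(c) A push on a register of degree $d=d(a,\rho)$ has $d\ge1$, since $a+1\le k$. Its argument register has degree $d(\rho,a+1)<d$. Indeed, if $a<\rho$, the first summand is unchanged and the second falls. If $a\ge\rho$, the first falls by $k+1$ and the second rises by at most $k$. The result register, added by the matching pop, has degree $d(a+1,\rho')$ with $\rho'\ge\rho$, which is also less than $d$.

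In (c), we give the *label* $d$ to the push, to its pop, and to the link between the two frames.

**Potentials.** A *$j$-segment* is a nonempty sequence of linked frames whose links all have labels greater than $j$. A *$j$-block* is a maximal $j$-segment. So $D$-blocks are single frames, and the whole stack is a 0-block.

Put $\phi(b)=2^{3^b}$, so that $\phi(b)=\phi(b-1)^3$. For a frame with clock $a$, put $\beta_D=k-a$. For $1\le j\le D$, a $j$-segment $T$ and a $(j-1)$-segment $U$, put

$$
\begin{aligned}
\omega_j(T)&=\max\big(\{1\}\cup\{\beta_{j-1}(c): c\text{ is in a register of }T\text{ of degree}\ge j\}\big),\\
\pi_j(T)&=\phi(\beta_j(T))\,\omega_j(T),\\
\beta_{j-1}(U)&=\sum_{T\text{ a }j\text{-block of }U}\pi_j(T).
\end{aligned}
$$

The recursion is downward on $j$ and, for fixed $j$, on mass. It has three properties.

(P1) Adding a register of degree at most $j$ does not change $\beta_j$. Adding one of degree less than $j$ does not change $\omega_j$.

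(P2) For a single frame $c$, we have $\omega_j(c)\le\pi_j(c)=\beta_{j-1}(c)$.

(P3) If $F$ is a frame of a $j$-segment $T$, then $\beta_j(F)\le\beta_j(T)$, strictly if $T$ has another frame.

(P2) is immediate, and (P1) follows by downward induction. So does (P3): in the step to $j-1$, another frame either lies in the $j$-block of $F$ and strictly raises $\beta_j$, or lies in another block and contributes a positive summand.

**Decrease.** The *subject* of an *Open*, push or pop is the frame that opens, pushes or is resumed. We claim the following for every $j$. The value of $\beta_j$ on the subject's $j$-block does not rise. It falls strictly at every push, and at every pop with label greater than $j$.

For $j=D$ this holds because clocks never fall, a push raises the subject's clock, and no label exceeds $D$.

Assume the claim for some $j\ge1$. Let $T$ and $T'$ be the subject's $j$-blocks before and after the move, and put $b=\beta_j(T)$ and $\omega=\omega_j(T)$. The $j$-blocks beneath $T$ do not change. We compare the remaining summands of $\beta_{j-1}$, using (a) throughout.

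- *Open of a capsule $c$.* Suppose that a new register of degree at least $j$ holds $c'$. By (b), the register of $c$ had degree at least $j$, and so did the register of $c'$ in $c$. By (P2), $\beta_{j-1}(c')\le\omega_j(c)\le\beta_{j-1}(c)\le\omega$. Hence $\omega_j(T')\le\omega$ and $\pi_j(T')\le\pi_j(T)$.

- *Push on a capsule $c$, with label $d\le j$.* The new frame $F$ is a $j$-block by itself, and $\pi_j(T')\le\phi(b-1)\,\omega$. The frame $F$ belongs to the subject's $(j-1)$-block only if $d=j$. In that case (c) and (P1) give $\pi_j(F)=\beta_{j-1}(c)\le\omega$. The new summands total at most $(\phi(b-1)+1)\,\omega<\phi(b)\,\omega$.

- *Pop with label $d\le j$.* By (c) and (P1), $\pi_j(T')=\pi_j(T)$. If $d=j$, the positive summand of the popped frame disappears.

- *Push or pop with label $d>j$.* By the hypothesis, $\beta_j(T')\le b-1$. In a push on $c$, the registers of $c$ join the block with their degrees unchanged, and they contribute at most $\omega_j(c)\le\beta_{j-1}(c)\le\omega$. The only other possible new register holds the capsule $w$ that is passed or returned. In a push, $w$ has the clock and registers of a frame of $T'$. In a pop, it has those of a frame of $T$, which has at least two frames. Either way (P3) gives $\beta_j(w)\le b-1$, and also $\omega_j(w)\le\omega$. Thus $\beta_{j-1}(w)\le\phi(b-1)\,\omega$, and so $\pi_j(T')\le\phi(b-1)^2\,\omega<\phi(b)\,\omega$.

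This proves the claim for $j-1$. At $j=0$ it says that every push and every pop lowers $\beta_0$ of the stack, and that no *Open* raises it.

**Initial value.** Let $M_j$ be the supremum of $\beta_j$ over $j$-segments with at most $m$ frames, each of mass at most $m$. Then $M_D\le k$. By induction on mass, a frame of mass $\mu\le m$ has $\beta_{j-1}\le\phi(M_j)^{\mu}$. Hence $M_{j-1}\le m\,\phi(M_j)^m$. Each of the $D$ levels adds a bounded number of exponentials, so $M_0\le\exp_{O(k^2)}(m)$. □

*Proof of Lemma 5*

No test returns a value, and each continuation is closed. A run that blames $H$ must therefore take every test from its start to its $K_m$ without an error. What it does in that interval depends only on the route and on $\sigma$.

We use induction on $m$. The case $m=0$ is immediate. For $m\ge1$, let $u_l=\mathrm{bd}(u_m)$, and compare the test with the one for $\tau_0\dots\tau_{m-1}$. They differ only in $K_{m-1}$ and, if $l<m$, in the branch $Y_{l,u_m}$, which aborts in the shorter test. The shorter test reaches $K_{m-1}$ without aborting. So the longer test takes the same steps up to that point, and has not yet selected $Y_{l,u_m}$.

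Its next step is $f\,X_m$. The only occurrence of $K_m$ is inside $Z_m$, and $Z_m$ can be obtained only by applying $X_l$ to $u_m$. The run must therefore make that application, then apply $Z_m$, evaluate $g\,\tau_m$, and bind $f$.

The finale agrees in the same way with the test for $s\,s$ until it reaches $K_1$. It then performs $f\,L_2$, and it can reach $\mathsf{blame}^H$ only by applying $X_1$ to $u_{\mathit{yes}}$. □

*Proof of Lemma 6*

By Lemma 5, a $k_t$-counterexample consumes the required constructs and no other known construct. Fix a test, and let $\theta$ send $x_{u_l}$ to $X_l$ and $z_{u_l}$ to $Z_l$. Suppose that $Z_j$ receives $v_j[\theta]$, for a local value $v_j$ over the registers of $u_1,\dots,u_j$. This holds for $j=0$, with $v_0=\sigma(L_i)$.

The value $v_j$ is an abstraction, since otherwise $g\,\tau_j$ would fail or consume an extra known abstraction. The run now follows the local reduction of $v_j\,\tau_j$. Applying a register would consume a known abstraction out of turn, so this reduction ends in a value $f$.

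If $j<m$, put $u=u_{j+1}$. The value $f$ is an abstraction, for the same reason as $v_j$. The next two known abstractions to be consumed are $\theta(x_{\mathrm{bd}(u)})$, with argument $u$, and then $Z_{j+1}$. Hence

$$f\,x_u\longmapsto^*\mathcal E[x_{\mathrm{bd}(u)}\,u]\qquad\text{and}\qquad\mathcal E[z_u]\longmapsto^*\mathcal E'[z_u\,v_{j+1}]$$

for some local value $v_{j+1}$. Local reduction is deterministic, so these terms depend only on $i$ and $\tau_0\dots\tau_j$. Every route is tested, so the client is faithful.

For the second statement, say that a value *represents* a closure $(A,\gamma)$ if it is $v[\theta]$, with $v$ faithful to $A$ and $\theta$ representing $\gamma$. A substitution represents $\gamma$ if, on the registers in scope, it sends $x_s$ to the finale's $X_1$, every other $x_w$ to a value that represents $\gamma(w)$, and every $z_w$ to a function. An expression represents a state $(u,\gamma)$ if its redex is $(f\,x_u)[\theta]$, where $\theta$ represents $\gamma$ and $f$ is an abstraction that faithfulness supplies for $u$.

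By faithfulness of $\sigma(L_1)$, the finale reaches $f\,L_2$. This redex represents the initial state, because $\sigma(L_2)$ represents $(A_2,\emptyset)$.

From a representation of $(u,\gamma)$, the run reaches the application of $\theta(x_{\mathrm{bd}(u)})$ to $u$. If $\mathrm{bd}(u)=s$, the machine has halted, and this application is $X_1\,u$.

Otherwise the operator is some $v_1[\theta_1]$ that represents $(A,\gamma')=\gamma(\mathrm{bd}(u))$. It returns $f_1[\theta_1]$, where $f_1$ is supplied for $u'=A[u]$. Extend $\theta$ by $z_u\mapsto f_1[\theta_1]$. The third reduction in the definition of faithfulness leads to the redex $f_1[\theta_1]\;v'[\theta]$. Since $v'[\theta]$ represents $(\mathrm{ch}(u),\gamma)$, this expression represents the next state of the machine.

Every step after $f\,L_2$ and before $X_1\,u$ is an instance of a local step, and is therefore free. □
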